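# Stochastic Frank-Wolfe on Probability Spaces Is Minimax Sample-Optimal under CLT Scaling, Even When Samples Can Be Reused

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Henderson and Pasupathy analyze a stochastic Frank-Wolfe (sFW) recursion over probability measures. They assume that the objective is $L$-smooth in total variation, and that the mean of $m$ unbiased influence function estimates has expected sup-norm error at most $c_0/\sqrt m$ at each fixed measure ("CLT scaling"). We show that under these assumptions the number of samples used by sFW is optimal up to a universal constant. For objectives with range at most $\Delta\le L$, any $c_0>0$, and $\varepsilon\le\Delta/600$, reaching expected Frank-Wolfe gap $\varepsilon$ takes
$$\Theta\!\left(\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{c_0^2}{\varepsilon^2}\Big)\right)$$
samples in the worst case. The lower bound holds for estimators that see each sample at every measure, and for samples that are bounded and Lipschitz in the measure. In Euclidean space, Lipschitz samples reduce the exponent from four to three. For convex objectives we obtain the order $(L/\varepsilon)(1+c_0^2/\varepsilon^2)$. As in the original model, the sampled influence function need not be the derivative of the sampled objective. When it is required to be, we prove the same bounds on the number of evaluations.

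## 1. INTRODUCTION.

Suppose a planner wants to decide how emergency volunteers should be distributed across a city, and has paid for $n$ simulated scenarios. Each scenario can be replayed against any candidate distribution, to estimate both its performance and the benefit of adding volunteers at each location. Since replaying is cheap, one expects a good method to return to the same scenarios many times. How much can it gain by doing so?

Yu, Henderson and Pasupathy [12] formulate such problems as
$$\min_\mu\ J(\mu)=\mathbb E[F(\mu,Y)]\quad\text{subject to}\quad\mu\in\mathcal P(\mathcal X),\tag{sP}$$
where $\mathcal P(\mathcal X)$ is the set of Borel probability measures on a compact set $\mathcal X$. A sample $Y$ also supplies an unbiased estimate $H_\mu(\cdot,Y)$ of the influence function $h_\mu$ of $J$. With $H_{\mu,m}$ denoting the mean of $m$ fresh estimates, their recursion is
$$\mu_{k+1}=(1-\eta_k)\mu_k+\eta_k\delta_{x_k},\qquad x_k\in\arg\min_x H_{\mu_k,m}(x),\tag{sFW}$$
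where $m$ may depend on $k$. Their assumption on the noise is
$$\mathbb E\|H_{\mu,m}-h_\mu\|_\infty\le c_0/\sqrt m\quad\text{for all }\mu\text{ and }m.\tag{CLT-sc}$$

In terms of the total number $n$ of samples, Theorems 2 and 5 of [12] give an optimality gap of $O(n^{-1/3})$ for convex $J$ and a Frank-Wolfe gap of $O(n^{-1/4})$ in general. Both are slower than the usual Monte Carlo rate, and (sFW) discards each sample after one use. We prove that neither rate can be improved.

### 1.1. Summary and Contribution

**(a)** For nonconvex objectives with range at most $\Delta\le L$, and for $\varepsilon\le\Delta/600$, the sample complexity has order $(L\Delta/\varepsilon^2)(1+c_0^2/\varepsilon^2)$ (Theorem 1). The lower bound covers every estimator based on $n$ complete sample paths $(\mu,x)\mapsto H_\mu(x,Y_i)$. It holds on $\mathcal X=[0,1]$, with bounded paths that are Lipschitz in $\mu$. Thus variance reduction and sample average approximation cannot improve on (sFW) over this class.

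**(b)** For convex objectives and $\varepsilon\le L/600$, the same construction gives the order $(L/\varepsilon)(1+c_0^2/\varepsilon^2)$.

**(c)** Both results hold for every $c_0>0$, whereas one sample path suffices when $c_0=0$. In the worst case, arbitrarily small noise makes a complete sample path worth only a constant number of Frank-Wolfe steps.

**(d)** In (a)–(c), as in [12, Section 6], $H$ need not be the influence function of $F(\cdot,Y)$. When it is required to be, the same bounds hold for the number of evaluations, with stored samples reusable at will (Theorem 2).

The hard instances depend on $\varepsilon$. Their influence functions are continuous on $\mathcal X$, but have no modulus of continuity that is uniform over instances. The rates in [12] assume none.

### 1.2. Paper Organization

Section 2 discusses earlier work and the idea of the proof. Section 3 contains definitions and three lemmas. Section 4 constructs the example, and Section 5 proves the lower bound. Section 6 treats sampled losses, and Section 7 concludes.

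## 2. LITERATURE AND PERSPECTIVE.

In Euclidean space, minibatch Frank-Wolfe reaches gap $\varepsilon$ with $O(\varepsilon^{-4})$ samples [10]. Arjevani et al. [1] prove an $\varepsilon^{-4}$ lower bound for making the gradient norm small. Buzaglo and Kornowski [2] adapt it to the Frank-Wolfe gap for zero-respecting algorithms. These are the closest earlier results, and they differ from ours in two ways.

First, their oracles are local: a sample is seen at one point, or at one batch of points. Foster et al. [5] distinguish this from the *global* oracle, which reveals the whole sample function. The lower bounds for the global oracle in [1, 5] have order $\varepsilon^{-2}$.

Second, the Euclidean exponent drops to three once the sample gradients are Lipschitz [1, 4, 13]. Here it stays at four, even for the global oracle.

For convex problems with an exact local oracle, Guzmán and Nemirovski [6] show that Frank-Wolfe is optimal up to a logarithm on high-dimensional cubes.

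We borrow several ideas. Chain objectives and random rotations come from [3, 11]. Subsampling only the part of the gradient that reveals the next link of a chain comes from [1]. We use the standard second moment method for Gaussian mixtures [8]. The principle that using a sample can spoil it for later queries is familiar from adaptive data analysis [7, 9]. There an adversary chooses the queries interactively, while our estimator sees the answers to all queries in advance.

### 2.1. Why not simply reuse the samples?

Variance reduction estimates the small increment $h_\mu-h_\nu$ with a small batch. In a Hilbert space, the mean of $m$ increments of size $s$ has error $O(s/\sqrt m)$. This fails in the sup norm, and (CLT-sc) does not restore it. That explains why one method fails. To rule out all methods, we use three devices.

1. The objective hides a sequence of vectors $\theta_1,\dots,\theta_K$. A sample contains noisy linear maps which send any fixed approximation of $\theta_k$ to an approximation of $\theta_{k+1}$. However, the signal in these maps annihilates approximations that were computed using the same sample. Each sample therefore advances the sequence only once.

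2. There are $B$ independent sequences, and a sample contains the maps for only one of them. The estimator then needs order $BK$ samples.

3. To satisfy (CLT-sc), every sample must still estimate most of the influence function for all $B$ sequences, without revealing any hidden vector. We achieve this by averaging the objective over many length scales. At most scales, a point is either too far from $\theta_k$ to matter or close enough to stand in for it.

## 3. PRELIMINARIES.

### 3.1. Definitions.

Throughout, $\mathcal X$ is a compact convex subset of a Euclidean space with more than one point. We write $\|\mu-\nu\|=\sup_U|\mu(U)-\nu(U)|\le1$, so the variation measure $|\mu-\nu|$ has mass $2\|\mu-\nu\|$. Euclidean and Hilbert norms are written $|\cdot|$.

**Definition 1 (Influence Function and Gap).** A continuous function $\phi_\mu$ is a *first variation* of $J$ at $\mu$ if, for every $\nu$,
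$$\lim_{t\downarrow0}\frac{J(\mu+t(\nu-\mu))-J(\mu)}t=\int\phi_\mu\,d(\nu-\mu).$$
The *influence function* is $h_\mu=\phi_\mu-\int\phi_\mu\,d\mu$. The *Frank-Wolfe gap* is $G(\mu)=-\min_xh_\mu(x)\ge0$.

**Definition 2 (Instance).** An *$(L,c_0)$-instance* consists of an objective $J$ with a first variation at every $\mu$, and unbiased estimators $F(\mu,Y)$ of $J(\mu)$ and $H_\mu(x,Y)$ of $h_\mu(x)$. We require that $H$ is continuous in $x$, that (CLT-sc) holds, and that for all $\mu,\nu,Y$,
$$|F(\mu,Y)|\le L,\qquad\|H_\mu(\cdot,Y)\|_\infty\le L,\qquad\|H_\mu(\cdot,Y)-H_\nu(\cdot,Y)\|_\infty\le L\|\mu-\nu\|.\tag{1}$$

Condition (1) implies that $J$ is $L$-smooth in the sense of [12]. Imposing it on every sample makes our lower bounds stronger.

**Definition 3 (Sample Complexity).** An *estimator* is a measurable, possibly randomized, map from $n$ independent paths $(F(\cdot,Y_i),H_\cdot(\cdot,Y_i))$ to a measure $\hat\mu\in\mathcal P(\mathcal X)$.

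- $n_{\rm gap}(\varepsilon)$ is the least $n$ for which some estimator has $\mathbb E\,G(\hat\mu)\le\varepsilon$ on every $(L,c_0)$-instance with $\sup J-\inf J\le\Delta$.
- $n_{\rm cvx}(\varepsilon)$ is the least $n$ for which some estimator has $\mathbb EJ(\hat\mu)-\inf J\le\varepsilon$ on every $(L,c_0)$-instance with convex $J$.

### 3.2. Basic Properties

The upper bounds follow from the argument of [12]. We repeat it to track the parameters.

**Lemma 1 (Upper Bounds).** *Let $0<\varepsilon\le L$ and $m=\lceil64c_0^2/\varepsilon^2\rceil$, where $c_0>0$. Then (sFW) gives*
$$n_{\rm gap}(\varepsilon)\le m\lceil8L\Delta/\varepsilon^2\rceil,\qquad n_{\rm cvx}(\varepsilon)\le m\lceil8L/\varepsilon\rceil.$$

*Proof.* Integrating the smoothness bound along a segment gives $J(\mu_{k+1})\le J(\mu_k)+\eta_kh_{\mu_k}(x_k)+L\eta_k^2$. Also $h_{\mu_k}(x_k)\le-G(\mu_k)+2\|H_{\mu_k,m}-h_{\mu_k}\|_\infty$. Therefore
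$$\mathbb EJ(\mu_{k+1})\le\mathbb EJ(\mu_k)-\eta_k\big(\mathbb E\,G(\mu_k)-\varepsilon/4\big)+L\eta_k^2.$$
For the first bound, take $\eta_k=\varepsilon/(4L)$, sum over $\lceil8L\Delta/\varepsilon^2\rceil$ steps, and return a uniformly chosen iterate.

For the second, convexity gives $G\ge J-\inf J$. With $\eta_k=2/(k+2)$, induction yields $\mathbb EJ(\mu_k)-\inf J\le\varepsilon/4+4L/(k+2)$ for $k\ge1$. ∎

We next define a chain function. Let $1/\alpha$ and $K$ be positive integers, and consider two cases:
$$\text{(N)}\quad\zeta=\alpha^2,\ \ K\le\alpha^{-2};\qquad\qquad\text{(C)}\quad\zeta=0,\ \ K=1/\alpha.$$
Put $\chi(t)=\alpha/(\alpha+t)$ and $\psi(w)=\int_0^wt\chi(t)\,dt$. On $[0,\infty)$ we have $0\le\psi'\le\alpha$ and $0\le\psi''\le1$. For $1=u_0\ge u_1\ge\dots\ge u_K\ge0$, set $w_k=u_k-u_{k+1}$ and
$$\Psi(u)=\sum_{k=0}^{K-1}\psi(w_k)-\frac\zeta2\sum_{k=1}^Ku_k^2,\qquad g(u)=\sum_{k=0}^{K-1}w_k\psi'(w_k)+\zeta\sum_{k=1}^Ku_k(1-u_k).$$
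Then $-\zeta K/2\le\Psi\le\alpha$. The quantity $g(u)\ge0$ is the rate at which $\Psi$ decreases as $u$ moves toward $(1,\dots,1)$.

**Lemma 2 (Unfinished Chains).** *Suppose $u_K\le1/4$. Then $g(u)\ge\alpha/7$ in case (N), and $\Psi(u)\ge\alpha/7$ in case (C).*

*Proof.* In case (N), let $s$ be the number of indices with $1/4<u_k<3/4$. If $s\ge1/\alpha$, the second term of $g$ is at least $3\alpha/16$.

Otherwise $s+1\le1/\alpha$, and some $s+1$ consecutive $w_k$ sum to at least $1/2$. The function $w\psi'(w)=\alpha w^2/(\alpha+w)$ is convex and increasing. By Jensen's inequality,
$$g(u)\ge\tfrac12\psi'\Big(\frac1{2(s+1)}\Big)\ge\tfrac12\psi'(\alpha/2)=\alpha/6.$$

In case (C), Jensen's inequality gives $\Psi(u)\ge\alpha^{-1}\psi(3\alpha/4)$. This is at least $9\alpha/56$, because $\chi\ge4/7$ on $[0,3\alpha/4]$. ∎

The next lemma gives operators that are nearly the identity on each fixed vector, but cannot be used twice. Let $E_k$ be the space of multilinear polynomials of degree at most $k$ in $z_1,\dots,z_N$, with the monomials as an orthonormal basis. Write $\mathbf 1$ for the constant polynomial.

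**Lemma 3 (Single-Use Operators).** *For every $K$ and $\tau>0$, there are $N$ and linear operators $\Lambda_1,\dots,\Lambda_N$, each mapping $E_k$ into $E_{k+1}$ for all $k$, such that:*

*(i) $\frac1N\sum_l|\Lambda_lP-P|^2\le\tau^2|P|^2$ for every $P\in E_K$;*

*(ii) $\Lambda_{l_k}\cdots\Lambda_{l_1}\mathbf 1=0$ whenever two of the labels $l_1,\dots,l_k$ coincide.*

*Proof.* Put $\gamma=\tau/2$ and
$$\Lambda_lP=(1+\gamma z_l)\cdot P|_{z_l=-1/\gamma}.$$
Applied to $\prod_{j\in U}(1+\gamma z_j)$, this operator adds the factor $1+\gamma z_l$ if $l\notin U$, and gives zero if $l\in U$. This proves (ii).

For (i), write $P=P_0+z_lP_1$, where $P_0$ and $P_1$ do not involve $z_l$. Then $\Lambda_lP-P=-P_1/\gamma+z_l(\gamma P_0-2P_1)$, so
$$|\Lambda_lP-P|^2\le2\gamma^2|P|^2+(\gamma^{-2}+8)|P_1|^2.$$
Each monomial of $P$ has at most $K$ variables, so the sum of $|P_1|^2$ over $l$ is at most $K|P|^2$. Any $N\ge2K(\gamma^{-2}+8)/\tau^2$ works. ∎

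## 4. THE EXAMPLE.

Fix $\alpha,K,\zeta$ as in (N) or (C), and a number $B\ge1$ of *blocks*. Let $A\ge200$ be a number of *scales*, to be chosen in Lemma 5. Apply Lemma 3 with
$$\tau=2^{-A}/(KA).$$
Let $D_1,\dots,D_K>\dim E_K$ be dimensions, to be chosen in Lemma 6. No estimate in this section depends on them. Put $D_0=D_{K+1}=1$ and
$$\sigma_k=\tau/\sqrt{D_{k+1}},\qquad0\le k\le K.$$

We work on the set $\Omega$ of arrays $x=(x_{b,k})$, $1\le b\le B$, $1\le k\le K$, where $x_{b,k}$ lies in the closed unit ball of $\mathbb R^{D_k}$. By convention $x_{b,0}=1$. The example is transferred to $\mathcal X$ in Section 5.

### 4.1. The Objective.

The unknown parameter is a family of linear isometries $O_{b,k}:E_k\to\mathbb R^{D_k}$, with $O_{b,0}\mathbf 1=1$. The hidden point $\theta\in\Omega$ is given by $\theta_{b,k}=O_{b,k}\mathbf 1$.

Fix a block $b$ and a scale $a\in\{1,\dots,A\}$. We suppress these two indices when possible. For $0\le k\le K$, define
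$$\kappa_k(x,y)=\exp\Big(-2^a\sum_{j=1}^k|x_{b,j}-y_{b,j}|^2\Big),\qquad f_k=\kappa_k(\theta,\cdot),\qquad u_k(\mu)=\int f_k\,d\mu.$$
Then $1=f_0\ge f_1\ge\dots\ge f_K\ge0$. The objective is
$$J(\mu)=\frac1{AB}\sum_{a,b}\Psi\big(u^{a,b}(\mu)\big).\tag{2}$$

A first variation of $J$ is the average over $(a,b)$ of $S_\mu-T_\mu$, where
$$S_\mu=\sum_{k=0}^{K-1}\psi'(w_k)(f_k-f_{k+1})\in[0,\alpha],\qquad T_\mu=\zeta\sum_{k=1}^Ku_kf_k\in[0,1].$$
Since $f_k(\theta)=1$ for all $k$,
$$G(\mu)\ge-h_\mu(\theta)=\frac1{AB}\sum_{a,b}g\big(u^{a,b}(\mu)\big).\tag{3}$$
In case (C), $J$ is convex and $\inf J=J(\delta_\theta)=0$.

### 4.2. The Oracle.

A sample draws a uniform block $\beta$ and an independent uniform label $l\in\{1,\dots,N\}$. It then forms
$$\begin{aligned}v_{b,k}&=\theta_{b,k}+\sigma_k\Xi&&(1\le b\le B,\ 1\le k\le K),\\ M_k&=O_{\beta,k+1}\Lambda_lO_{\beta,k}^{\top}+\sigma_k\Xi&&(0\le k<K).\end{aligned}\tag{4}$$
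Each occurrence of $\Xi$ is an independent standard Gaussian array of the appropriate shape.

For every block and scale, estimate $f_k$ by
$$\hat f_k(x)=\exp\Big(-2^a\sum_{j=1}^k\big(|x_{b,j}|^2+1-2\langle x_{b,j},v_{b,j}\rangle\big)_+\Big).$$
Again $1=\hat f_0\ge\dots\ge\hat f_K\ge0$. Put $\hat u_k=\int\hat f_k\,d\mu$ and $\hat w_k=\hat u_k-\hat u_{k+1}$.

Let $x^{[k]}$ be $x$ with its $(\beta,k+1)$ entry replaced by $M_kx_{\beta,k}$. This point may lie outside $\Omega$, but the kernels are defined on the whole ambient space. Define
$$\begin{aligned}\hat T_\mu&=\zeta\sum_{k=1}^K\int\hat f_k(x)\,\kappa_k(x,\cdot)\,\mu(dx)&&\text{for every }b,\\ \hat S_\mu&=\sum_{k=0}^{K-1}\chi(\hat w_k)\int(\hat f_k-\hat f_{k+1})(x)\big[\kappa_k(x,\cdot)-\kappa_{k+1}(x^{[k]},\cdot)\big]\mu(dx)&&\text{for }b=\beta,\end{aligned}\tag{5}$$
and
$$\hat\Phi_\mu=\frac1A\sum_a\Big(\hat S_\mu^{a,\beta}-\frac1B\sum_b\hat T_\mu^{a,b}\Big).$$

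Let $\Phi_\mu$ be the same expression with $S,T$ in place of $\hat S,\hat T$. It is random only through $\beta$, and $\mathbb E\Phi_\mu$ is a first variation of $J$. Let $\hat J$ be (2) with $\hat u$ in place of $u$.

The estimators $\hat\Phi$ and $\hat J$ are slightly biased, so we add a rare correction. Let $\omega$ be an independent Bernoulli variable with mean $p=1/(10BK)$, and put $r_\mu=\mathbb E[\Phi_\mu-\hat\Phi_\mu]$. With $Y=(\beta,l,v,M,\omega)$, define
$$\tilde\Phi_\mu=\hat\Phi_\mu+\frac\omega p\,r_\mu,\qquad H_\mu(\cdot,Y)=\tilde\Phi_\mu-\int\tilde\Phi_\mu\,d\mu,\qquad F(\cdot,Y)=\hat J+\frac\omega p\big(J-\mathbb E\hat J\big).\tag{6}$$
Both $H$ and $F$ are exactly unbiased, and $H$ is continuous in $x$. When $\omega=0$, their complete paths are fixed functions of $(\beta,v,M)$, with no other dependence on the isometries.

### 4.3. Verifying the Assumptions.

In this subsection the isometries are fixed. We write $C$ for universal constants and $C_*$ for constants that depend only on $\alpha,K,B$.

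**Lemma 4 (Approximation).** *Let $\mathcal E_\mu=\hat\Phi_\mu-\Phi_\mu$, and let $\mathcal E_{\mu,m}$ be the mean of $m$ independent copies. For all $\mu\ne\nu$ and all $m$, each of*
$$\mathbb E\|\mathcal E_\mu\|_\infty,\qquad\sqrt m\,\mathbb E\|\mathcal E_{\mu,m}-\mathbb E\mathcal E_\mu\|_\infty,\qquad\frac{\mathbb E\|\mathcal E_\mu-\mathcal E_\nu\|_\infty}{\|\mu-\nu\|},\qquad\mathbb E|\hat J(\mu)-J(\mu)|$$
*is at most $C_*/\sqrt A$.*

*Proof.* Each $\kappa_j$ is a positive semidefinite kernel with unit diagonal. The norm of its reproducing kernel Hilbert space therefore dominates the sup norm, and
$$|\kappa_j(y,\cdot)-\kappa_j(\theta,\cdot)|^2=2-2\kappa_j(y,\theta)\le2^{a+1}\sum_{i\le j}|y_{b,i}-\theta_{b,i}|^2.\tag{7}$$

*Step 1: a single point.* The integrands in (5) have the form $\hat e(x)\kappa_j(\tilde x,\cdot)$, where $(e,j,\tilde x)$ is one of
$$(f_k,\ k,\ x),\qquad(f_k-f_{k+1},\ k,\ x),\qquad(f_k-f_{k+1},\ k+1,\ x^{[k]}),$$
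and $\hat e$ is $e$ with hats added. For the last two types we condition on $\beta=b$. Put
$$q(x)=\big(e(x),\,e(x)\kappa_j(\theta,\cdot)\big),\qquad\hat q(x)=\big(\hat e(x),\,\hat e(x)\kappa_j(\tilde x,\cdot)\big).$$
We claim that for every $x\in\Omega$,
$$\frac1A\sum_a\mathbb E|\hat q(x)-q(x)|^2\le\frac CA.\tag{8}$$

Each estimated squared distance in $\hat f_k$ has root mean square error at most $2\tau$. Hence $\hat f_k(x)-f_k(x)$ has root mean square at most $2^{A+1}K\tau=2/A$, and $\hat e(x)-e(x)$ has root mean square at most $4/A$.

Next, omitting $b$,
$$M_kx_k-\theta_{k+1}=O_{k+1}O_k^\top(x_k-\theta_k)+O_{k+1}(\Lambda_l-I)O_k^\top x_k+\sigma_k\Xi x_k.$$
By Lemma 3(i) and the choice of $\sigma_k$, its mean square is at most $3|x_k-\theta_k|^2+6\tau^2$.

Put $s=\sum_{i\le k}|x_i-\theta_i|^2$. For all three types, $0\le e(x)\le\exp(-2^as)$. So (7) gives
$$e(x)^2\,\mathbb E|\kappa_j(\tilde x,\cdot)-\kappa_j(\theta,\cdot)|^2\le\exp(-2^{a+1}s)\,2^{a+1}(4s+6\tau^2).$$
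Since $t\exp(-t)\le\min(t,1/t)$, the sum of the right side over $a\le A$ is bounded by a universal constant. This proves (8).

*Step 2: a measure.* Write $q_\mu=\int q\,d\mu$, and likewise $\hat q_\mu$. Recall that $\psi'(w)=w\chi(w)$. It follows that $\mathcal E_\mu$ is the average over $a$ of a sum of at most $3BK$ terms
$$\Gamma(\hat q_\mu)-\Gamma(q_\mu),\qquad\text{where }\ \Gamma(w,z)=\pm\chi(w)z\ \text{ or }\ \Gamma(w,z)=-\zeta z/B.$$
Terms of the first kind are set to zero for $b\neq\beta$. On the convex set $\{0\le w\le1,\ |z|\le1\}$, both $\Gamma$ and its derivative are $C_*$-Lipschitz. By Jensen's inequality and (8),
$$\frac1A\sum_a\mathbb E|\Gamma(\hat q_\mu)-\Gamma(q_\mu)|^2\le\frac{C_*}A.$$

Regard the collection of all these terms as one vector in the direct sum of their Hilbert spaces, with squared norm $A^{-1}\sum|\cdot|^2$. Its second moment is at most $C_*/A$. The linear map taking this vector to $\mathcal E_\mu$, with the sup norm on the target, has norm at most $\sqrt{3BK}$. This proves the first bound. The second follows because variances of independent Hilbert-valued variables add.

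For the third bound, integrate the derivative of $\Gamma$ along the segment from $\nu$ to $\mu$ to get
$$\begin{aligned}&|\Gamma(\hat q_\mu)-\Gamma(q_\mu)-\Gamma(\hat q_\nu)+\Gamma(q_\nu)|\\&\qquad\le C_*\int|\hat q-q|\,d|\mu-\nu|+C_*\|\mu-\nu\|\int|\hat q-q|\,d(\mu+\nu).\end{aligned}$$
Now take expectations, average over $a$, and use (8).

The fourth bound follows from the estimate on $\hat f_k-f_k$, because $\Psi$ is $C_*$-Lipschitz. ∎

**Lemma 5 (Validity).** *Let $\delta>0$. If $A$ is large enough in terms of $\alpha,K,B,\delta$, then (2) and (6) define a $\big(14,\ 2\alpha\sqrt{B-1}+\delta\big)$-instance on $\Omega$, for all dimensions and all isometries.*

*Proof.* We first check (1). The function $\hat T_\mu$ is the $\mu$-integral of a function with values in $[0,1]$. It therefore lies in $[0,1]$ and is 1-Lipschitz in $\mu$.

The square bracket in (5) also lies in $[0,1]$. At any fixed argument we can thus write $\hat S_\mu=\sum_k\chi(\hat w_k)I_k$, where $I_k$ is linear in $\mu$ and $0\le I_k\le\hat w_k$. In particular $0\le\hat S_\mu\le1$. Along the segment from $\nu$ to $\mu$, both $\sum_k|I_k'|$ and $\sum_k|\hat w_k'|$ are at most $2\|\mu-\nu\|$. Since $\chi\le1$ and $w|\chi'(w)|\le1/4$, the function $\hat S_\mu$ is 3-Lipschitz in $\mu$.

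So $\hat\Phi_\mu$ is bounded by 1 and is 4-Lipschitz. By Lemma 4, for large $A$ the function $r_\mu/p$ is bounded by 1 and is 1-Lipschitz, and $|F|\le2$. Then $\tilde\Phi_\mu$ is bounded by 2 and is 5-Lipschitz. After centering, $H_\mu$ is bounded by 4 and is 14-Lipschitz.

For (CLT-sc), write $\tilde\Phi_\mu=\Phi_\mu+\mathcal E_\mu+(\omega/p)r_\mu$. Let $\hat p_b$ be the frequency of block $b$ among $m$ samples. Since $0\le S_\mu\le\alpha$, the expected sup-norm error of the sample mean of $\Phi_\mu$ is at most
$$\alpha\sum_b\mathbb E|\hat p_b-1/B|\le\alpha\sqrt{(B-1)/m}.$$
By Lemma 4, the other two terms contribute at most $C_*/\sqrt{Am}$. Centering at most doubles the total. ∎

## 5. ESTIMATION FROM COMPLETE SAMPLE PATHS.

We now draw the isometries $O_{b,k}$, $k\ge1$, independently and uniformly. The next lemma shows that the end of a block's sequence stays hidden unless that block is sampled $K$ times.

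**Lemma 6 (One Step per Sample).** *The dimensions $D_k$ can be chosen so that the following holds for all $n\le BK/2$. Condition on $(\beta_i,l_i)_{i\le n}$, and let $b$ be a block that occurs fewer than $K$ times. If $\hat x\in\Omega$ is computed from the $n$ arrays (4) and independent randomness, then*
$$\mathbb P\big(\langle\hat x_{b,K},\theta_{b,K}\rangle>1/2\big)\le1/100.$$

*Proof.* Data from other blocks are independent of block $b$, so we treat them as part of the estimator's randomness and omit $b$. Let $\mathcal I=\{i:\beta_i=b\}$. Define subspaces $W_k\subseteq E_k$ by
$$W_0=E_0,\qquad W_{k+1}=\sum_{i\in\mathcal I}\Lambda_{l_i}W_k.$$
Since $|\mathcal I|<K$, Lemma 3(ii) gives $W_K=\{0\}$. Let $\Pi_k$ be the orthogonal projection of $E_k$ onto $W_k$.

For each $k$, stack the $n$ rows $v_k^\top$ (present if $k\ge1$) and the $|\mathcal I|$ matrices $M_k$ (present if $k<K$). The data are then
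$$Z_k=Q_kO_k^\top+\sigma_k\Xi_k,\qquad0\le k\le K,$$
where $Q_k$ stacks copies of the functional $\langle\mathbf 1,\cdot\rangle$ and the maps $O_{k+1}\Lambda_{l_i}$, $i\in\mathcal I$. Because $O_{k+1}$ is an isometry, the Frobenius norm satisfies $\|Q_k\|_F^2\le c_1$, where $c_1$ does not depend on the dimensions.

For $k<K$, consider the reduced data
$$Z_k'=Q_k\Pi_kO_k^\top+\sigma_k\Xi_k.$$
We have $Z_0'=Z_0$. Since $\Lambda_{l_i}W_k\subseteq W_{k+1}$, the matrix $Z_k'$ depends on $O_{k+1}$ only through $O_{k+1}\Pi_{k+1}$.

*Step 1: reducing the data.* We replace $Z_k$ by $Z_k'$ for $k=1,\dots,K-1$, in this order. At step $k$, condition on $O_k\Pi_k$ and on all $O_j,\Xi_j$ with $j\ne k$. This fixes $Q_k$, $\theta_K$ and all the other data
$$Z_0',\dots,Z_{k-1}',Z_{k+1},\dots,Z_K.$$

Let $V=O_k(I-\Pi_k)$. Conditionally, $V$ restricts to a uniform isometry from $W_k^\perp$ into $(O_kW_k)^\perp$. Up to a common shift, $Z_k$ and $Z_k'$ have the laws of $Q_kV^\top+\sigma_k\Xi$ and $\sigma_k\Xi$. If $V'$ is a conditionally independent copy of $V$, the Gaussian second moment formula gives their chi-square divergence as
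$$\mathbb E\exp\big(\sigma_k^{-2}\langle Q_kV^\top,Q_kV'^\top\rangle_F\big)-1\le\mathbb E\exp\big(c_1\sigma_k^{-2}\|V^\top V'\|_{\rm op}\big)-1.$$

Put $d_0=\dim E_K$. Then $\|V^\top V'\|_{\rm op}\le1$ and $\mathbb E\|V^\top V'\|_F^2\le d_0^2/(D_k-d_0)$. By convexity of the exponential, the divergence is at most
$$\exp(c_1\sigma_k^{-2})\,\frac{d_0}{\sqrt{D_k-d_0}}.$$

Among the dimensions, $\sigma_k$ depends only on $D_{k+1}$. Given any $D_K$, we can therefore choose $D_{K-1},\dots,D_1$ in turn so that all the replacements together change the joint law of $\theta_K$ and the data by at most $1/200$ in total variation.

*Step 2: the last vector.* Since $\Pi_K=0$, the reduced data $Z_0',\dots,Z_{K-1}'$ are independent of $(\theta_K,\Xi_K)$. The remaining matrix $Z_K$ consists of $n$ copies of the uniform unit vector $\theta_K$, each with Gaussian noise of standard deviation $\tau$.

If $Z_K$ were pure noise, $\hat x_K$ would be independent of $\theta_K$. By Chebyshev's inequality, the event in the lemma would then have probability at most $4/D_K$. The likelihood ratio with respect to pure noise has second moment $\exp(n/\tau^2)$. By Cauchy–Schwarz, the probability under the reduced data is at most
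$$\big(4\exp(n/\tau^2)/D_K\big)^{1/2}.$$
Choose $D_K$ to make this at most $1/200$ for all $n\le BK/2$, and then choose the other dimensions as in Step 1. ∎

We can now prove the main result. The symbol $\asymp$ denotes equality up to universal constant factors.

**Theorem 1 (Sample Complexity).** *Let $L,c_0>0$.*

*(i) If $0<\Delta\le L$ and $0<\varepsilon\le\Delta/600$, then*
$$n_{\rm gap}(\varepsilon)\asymp\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{c_0^2}{\varepsilon^2}\Big).$$

*(ii) If $0<\varepsilon\le L/600$, then*
$$n_{\rm cvx}(\varepsilon)\asymp\frac L\varepsilon\Big(1+\frac{c_0^2}{\varepsilon^2}\Big).$$

*In both cases (sFW) attains the bound.*

*Proof.* Lemma 1 gives the upper bounds. We prove the lower bounds in three steps.

*Step 1: the risk on $\Omega$.* Let $\hat\mu$ be an estimator using $n\le BK/2$ samples. With probability at least $0.95$, every $\omega_i$ is zero. This event is independent of all the other variables. On it, the paths are functions of the blocks $\beta_i$ and the arrays (4), so Lemma 6 applies to a point $\hat x$ drawn from $\hat\mu$.

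At least half the blocks occur fewer than $K$ times. Fix such a block $b$. If $\langle x_{b,K},\theta_{b,K}\rangle\le1/2$, then $|x_{b,K}-\theta_{b,K}|\ge1/2$, and so
$$\frac1A\sum_af_K^{a,b}(x)\le\frac1A\sum_{a\ge1}\exp(-2^{a-2})\le\frac2A\le\frac1{100}.$$
Together with Lemma 6, this bounds the conditional expectation of $A^{-1}\sum_au_K^{a,b}(\hat\mu)$ by $1/50$. By Markov's inequality, the expected fraction of scales with $u_K^{a,b}(\hat\mu)\le1/4$ is at least $0.92$.

The expected fraction of all pairs $(a,b)$ with $u_K^{a,b}(\hat\mu)\le1/4$ is therefore at least $0.95\cdot0.5\cdot0.92>0.4$. Lemma 2, with (2) and (3), gives
$$\mathbb E\,G(\hat\mu)\ge\frac\alpha{20}\ \text{ in case (N)},\qquad\mathbb EJ(\hat\mu)-\inf J\ge\frac\alpha{20}\ \text{ in case (C)}.\tag{9}$$
These bounds hold on average over the isometries, and hence for some fixed choice of them.

*Step 2: transfer to $\mathcal X$.* There is a continuous surjection $\pi:\mathcal X\to\Omega$. To build one, map $\mathcal X$ linearly onto an interval, follow a space-filling curve onto a cube containing $\Omega$, and project onto $\Omega$.

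Use the objective $J(\pi_\#\mu)$ and the estimators $F(\pi_\#\mu,Y)$ and $H_{\pi_\#\mu}(\pi(x),Y)$, where $\pi_\#\mu$ is the pushforward. Pushforward is affine and does not increase total variation, so convexity and Lemma 5 carry over. Since $\pi$ is onto, (9) carries over as well.

*Step 3: scaling.* Multiply $J,F,H$ by $\lambda=L/14$, and choose
$$\frac1\alpha=\Big\lfloor\frac L{300\varepsilon}\Big\rfloor,\qquad B=1+\Big\lfloor\Big(\frac{c_0}{4\lambda\alpha}\Big)^2\Big\rfloor,\qquad\delta=\frac{c_0}{2\lambda}.$$
Then $300\varepsilon/L\le\alpha\le600\varepsilon/L$ and $B\asymp1+c_0^2/\varepsilon^2$. Lemma 5 gives an $(L,c_0)$-instance. By (9), the risk is at least $\lambda\alpha/20>\varepsilon$ whenever $n\le BK/2$.

For (ii), use case (C), where $K=1/\alpha\asymp L/\varepsilon$.

For (i), use case (N) with $K=\lfloor\Delta/(L\alpha^2)\rfloor$. The hypotheses give $1\le K\le\alpha^{-2}$ and $K\asymp L\Delta/\varepsilon^2$. The range of the objective is at most $\lambda(\alpha+\zeta K/2)\le43\varepsilon+\Delta/28\le\Delta$. ∎

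The proof of Lemma 1 uses only the smoothness of $J$, unbiasedness and (CLT-sc). So Theorem 1 also holds for the larger class in [12], where (1) is replaced by $L$-smoothness of $J$. Bounded Lipschitz samples and unlimited reuse together save at most a constant factor.

## 6. SAMPLED LOSSES.

In many applications $H_\mu(\cdot,Y)$ is the influence function of the loss $F(\cdot,Y)$. The oracle (6) is not built this way. For such losses we bound the number of evaluations instead of the number of samples.

An algorithm may store any number of samples. In one *evaluation* it adaptively selects a measure $\mu$ and a stored sample $Y_i$. It receives $F(\mu,Y_i)$ and the whole function $H_\mu(\cdot,Y_i)$.

**Theorem 2 (Evaluation Complexity).** *Restrict to $(L,c_0)$-instances in which $H$ is the influence function of $F(\cdot,Y)$. In the convex case, require also that every $F(\cdot,Y)$ is convex. Under the parameter conditions of Theorem 1, the number of evaluations needed by a randomized algorithm has the orders stated in (i) and (ii).*

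*Proof.* The upper bounds hold because (sFW) evaluates each sample once.

For the lower bounds, put $\tau=\alpha/400$ and $\Omega=[1,N]^{B\times K}$, where $N$ is a large integer. Draw the $\theta_{b,k}$ independently and uniformly from $\{1,\dots,N\}$, and set
$$f_{b,k}(x)=\prod_{j=1}^k\big(1-2|x_{b,j}-\theta_{b,j}|\big)_+.$$
Define $u_{b,k}$ and $w_{b,k}$ from these functions as before. A sample is a uniform block $\beta$, with loss
$$F(\mu,\beta)=\sum_{k=0}^{K-1}\psi\big((w_{\beta,k}-\tau)_+\big)-\frac\zeta{2B}\sum_{b=1}^B\sum_{k=1}^K(u_{b,k}-\tau)_+^2.\tag{10}$$
Let $J=\mathbb EF$, and let $H$ be the influence function of $F$. The loss is convex in case (C). It has the first variation
$$\sum_k\psi'\big((w_{\beta,k}-\tau)_+\big)(f_{\beta,k}-f_{\beta,k+1})-\frac\zeta B\sum_{b,k}(u_{b,k}-\tau)_+f_{b,k}.$$

This expression is bounded by 1 and is 2-Lipschitz in $\mu$. Only its first sum is random, and that sum lies in $[0,\alpha]$. As in Lemma 5, we obtain a $(14,\,2\alpha\sqrt{B-1})$-instance with range at most $\alpha+\zeta K/2$. Comparing with the terms without the threshold $\tau$ gives
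$$G\ge\frac1B\sum_bg(u_b)-2\tau\ \text{ in case (N)},\qquad J-\inf J\ge\frac1B\sum_b\Psi(u_b)-\tau\ \text{ in case (C)}.\tag{11}$$

Consider an algorithm that makes $n\le BK/2$ evaluations, and allow it to choose $\beta$ each time. Let $k_b$ count its previous evaluations with $\beta=b$, capped at $K$. Define a simulated run in which each answer omits the terms of (10) with indices $(b,k)$, $k>k_b$. The simulated answer is correct whenever the query satisfies
$$u_{b,k_b+1}(\mu)\le\tau\quad\text{for every }b\text{ with }k_b<K.\tag{12}$$

After the counters are updated, the simulated answers depend only on the $\theta_{b,k}$ with $k\le k_b$. The other coordinates remain independent and uniform given the past. So at each query, and at the output, $u_{b,k_b+1}$ has conditional mean at most $1/N$. By Markov's inequality, (12) fails somewhere with probability at most $(n+1)B/(N\tau)$. Choose $N$ to make this at most $1/10$.

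Otherwise the real and simulated runs coincide, and the output has $u_{b,K}\le\tau$ for at least half the blocks. By Lemma 2 and (11), the risk is at least $0.9(\alpha/14-2\tau)>\alpha/20$. This is (9), and Steps 2 and 3 of the proof of Theorem 1 finish the argument. ∎

## 7. CONCLUDING REMARKS

Under total variation smoothness and CLT scaling, the rates $n^{-1/4}$ and $n^{-1/3}$ of (sFW) are the minimax rates of the underlying statistical problems. A better guarantee needs a further assumption, such as quantitative regularity of the influence function in $x$, or a version of (CLT-sc) for increments in $\mu$. Particular models, such as the $P$-means problem of [12], may have enough structure to allow one.

One case is not settled here. Theorem 1 allows unlimited evaluations of a general unbiased oracle, while Theorem 2 counts evaluations of sampled losses. We do not know whether $\varepsilon^{-4}$ samples remain necessary when $H$ is the influence function of a smooth sampled loss and evaluations are also unlimited. By Theorem 2, a method that used fewer samples in that case would still need order $\varepsilon^{-4}$ evaluations.

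## References

[1] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 199, 2023. arXiv:1912.02365.

[2] G. Buzaglo and G. Kornowski. Optimal algorithms for nonsmooth nonconvex stochastic optimization with constraints. arXiv:2610.13787, 2026.

[3] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

[4] C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[5] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019. arXiv:1902.04686.

[6] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

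[7] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

[8] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[9] E. Rapoport, E. Cohen, and U. Stemmer. Tight bounds for answering adaptively chosen concentrated queries. arXiv:2507.13700, 2025.

[10] S. J. Reddi, S. Sra, B. Póczos, and A. Smola. Stochastic Frank-Wolfe methods for nonconvex optimization. *Allerton Conference*, 2016.

[11] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

[12] D. Yu, S. G. Henderson, and R. Pasupathy. Deterministic and stochastic Frank-Wolfe recursion on probability spaces. arXiv:2407.00307, 2024.

[13] A. Yurtsever, S. Sra, and V. Cevher. Conditional gradient methods via stochastic path-integrated differential estimator. *ICML*, 2019.
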